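# Fluctuating Equilibria of Nonstationary Markov Chains and the Tolerance of the Annealing Algorithm

Claude

*Autonomous unpublished manuscript*

We consider nonstationary Markov chains on $n$ states whose steps are lazy or of heat-bath type, and whose instantaneous invariant vectors stay within projective distance $\delta$ of a positive probability vector $\pi$. No mixing rate and no bound on the variation of these vectors is assumed. We prove that the chain started from $\pi$ never gives a state more than $\exp[(2^{n-1}-1)\delta]$ times its $\pi$-probability. Among constants independent of $\pi$, this is best possible for every $n$ and $\delta$. For weakly ergodic annealing with such steps, convergence to the set of ground states survives every relative error in a monotone schedule smaller than $\Delta/[(2^{n-1}-1)R]$, where $\Delta$ is the energy gap and $R$ the energy range. For $n\ge3$ this threshold is sharp within a factor 6. Finally, we construct an Ising ladder with $M$ spins and pair interactions on which a relative error of $2^{-2^{M/2}}$ in a slow logarithmic schedule makes heat-bath annealing converge to an excited state, while the exact schedule finds the ground state. This example uses a specially chosen deterministic sequence of sites, with unbounded gaps between visits.

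**KEY WORDS:** Nonstationary Markov chains; annealing algorithm; stability; temperature errors; heat-bath sampling.

## 1. INTRODUCTION

In this paper we determine how far a finite Markov chain can be driven from equilibrium by small fluctuations of its instantaneous invariant vector. For lazy and heat-bath steps the effect is bounded independently of time, of the mixing rate, and of the equilibrium itself. However, each additional state can double the logarithm of the distortion. As a result, the annealing algorithm tolerates errors in its schedule, but in the worst case only errors that are exponentially small in the number of states, and doubly exponentially small in the number of spins.

The classical convergence theorem for nonstationary chains (Ref. 5; Theorem 1.2 of Gidas, Ref. 3) has two hypotheses. The chain must forget its past, and its invariant vectors $\pi(t)$ must satisfy

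$$\sum_t\sum_j|\pi_j(t+1)-\pi_j(t)|<\infty \tag{1.1}$$

Gidas shows that (1.1) alone makes $\lim\pi(t)$ an asymptotic equilibrium (his Proposition 2.1), and asks for a more natural condition with this effect. He suspects that the convergence theorem fails if (1.1) is simply dropped. In annealing, (1.1) comes from the monotonicity of the temperature, and an arbitrarily small relative error can destroy monotonicity. We ask how much survives if the *length* of the path $\pi(t)$ is replaced by its *distance* from a reference vector or reference path.

We now state our results. Let $X^{(t)}$ be a chain on $\Omega=\{1,\dots,n\}$, $n\ge2$, with one-step matrices $P(t)$. Write

$$P^{(s,t)}=P(s+1)\cdots P(t),\qquad \alpha(t)=\alpha(0)P^{(0,t)}$$

The chain is *weakly ergodic* if, for every $s$, the difference of any two rows of $P^{(s,t)}$ tends to zero as $t\to\infty$. Positive probability vectors are compared in Hilbert's projective metric

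$$d(\rho,\pi)=\log\max_{i,j}\frac{\rho_i\pi_j}{\rho_j\pi_i}$$

A stochastic matrix is *lazy* if its diagonal entries are at least $1/2$. Let $\mathcal R(\rho)$ be the smallest closed convex set of stochastic matrices that is closed under products and contains every lazy $P$ with $\rho P=\rho$. Reversibility is not required.

This class contains the lazy Metropolis matrices for $\rho$, and $e^{sL}$ for every Markov generator $L$ with $\rho L=0$. It also contains every *heat-bath* matrix $E$, that is, every matrix which resamples the state from $\rho$ within its cell of a given partition of $\Omega$. Indeed $E^2=E$, so $[(I+E)/2]^k\to E$. Throughout,

$$N=2^{n-1}-1$$

**Theorem 1.1.** Let $n\ge2$ and $\delta>0$.

(1) Suppose that $\pi$ and the $\pi(t)$ are positive probability vectors, and that

$$\alpha(0)=\pi,\qquad P(t)\in\mathcal R(\pi(t)),\qquad d(\pi(t),\pi)\le\delta\quad\text{for all }t\ge1 \tag{1.2}$$

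Then for all $j$ and $t$,

$$e^{-2N\delta}\le\alpha_j(t)/\pi_j\le e^{N\delta} \tag{1.3}$$

(2) Over all $\pi$ and all chains satisfying (1.2), the supremum of $\alpha_n(t)/\pi_n$ equals $e^{N\delta}$, and the infimum is at most $e^{-N\delta}$. This remains true if $\pi(t)$ takes only two values and each $P(t)$ is a heat-bath update of one pair of states.

Part (1) is proven in Section 2, and part (2) in Section 3. We do not determine the best exponent in the lower bound of (1.3), which lies between $N$ and $2N$.

For steps in $\mathcal R(\pi(t))$, part (1) gives the conclusion of Gidas's Proposition 2.1 whenever $\pi(t)$ has a positive limit, however slowly it converges. The Appendix shows that a limit with zero entries is not enough, and that (1.3) fails if the steps are unrestricted.

Saloff-Coste and Zúñiga (Ref. 8) call a bound of the form (1.3) *$c$-stability*. Their Problem 4.1(3) asks when it holds for perturbations of a chain, and with what constant. In their Section 4.2, two kernels with nearly uniform invariant vectors distort the law by a factor exponential in $n$. Theorem 1.1 shows that when only the invariant vectors are constrained, the worst factor is doubly exponential in $n$.

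Touri and Nedić (Ref. 10) bound absolute probabilities away from zero when the diagonal entries are bounded below and the flows across each cut are comparable. Under (1.2) their comparison constant involves $\min\pi_i/\max\pi_i$, which degenerates at low temperature. Reference 12 gives inner and outer bounds on the laws reachable with arbitrary matrices preserving one of two Gibbs vectors. We have not found in the literature a bound independent of both $\pi$ and the mixing rate, or an example with doubly exponential distortion.

We turn to annealing. Let $U$ be a nonconstant energy on $\Omega$, with Gibbs vectors $g_\beta(i)\propto e^{-\beta U_i}$. Let $R=\max U-\min U$, and let $\Delta$ be the difference between the two lowest distinct values of $U$. Given a nondecreasing reference schedule $\beta_0(t)\to\infty$, the *relative error* of a schedule $\beta(t)$ is

$$\eta=\limsup_{t\to\infty}\left|\frac{\beta(t)}{\beta_0(t)}-1\right|$$

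If $\eta<1$, the temperature still tends to zero, and $g_{\beta(t)}$ still concentrates on the ground states.

**Theorem 1.2.** Suppose that $P(t)\in\mathcal R(g_{\beta(t)})$, that the chain is weakly ergodic, and that

$$\eta<\frac{\Delta}{NR} \tag{1.4}$$

Then $\Pr\{U(X^{(t)})=\min U\}\to1$ for every initial law.

**Theorem 1.3.** Let $n\ge3$ and

$$U_i=i\quad(i<n),\qquad U_n=2n-1 \tag{1.5}$$

For every sufficiently small $C>0$ there is a deterministic sequence of pairs $\{i_t,n\}$ with the following properties. Let $P(t)$ be the heat-bath update of $\{i_t,n\}$ for $g_{\beta(t)}$, and let $\beta_0(t)=C\log t$.

(a) The chain is weakly ergodic for every schedule with $\eta<1$.

(b) For some schedule with $\eta\le6\cdot2^{-n}/n$, we have $\Pr\{X^{(t)}=2\}\to1$ for every initial law.

For the energy (1.5), $\Delta/(NR)>2^{-n}/n$. Thus Theorem 1.2 becomes false, for every $n\ge3$, if the right-hand side of (1.4) is multiplied by 6. Both theorems are proven in Section 4.

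Our last result concerns Markov random fields updated one site at a time in a prescribed order, the third sampling procedure in Section 5 of Ref. 3.

**Theorem 1.4.** For every even $M\ge2$ there is an energy on $M$ binary spins with a unique ground state and the following properties. The spins lie on a $2\times(M/2)$ ladder. The energy consists of fields and of pair interactions within a rung or between adjacent rungs, with integer coefficients of size $O(2^{M/2})$. For every sufficiently small $C>0$ there is a deterministic sequence of sites such that single-site heat-bath annealing along it, with $\beta_0(t)=C\log t$ and any initial law,

(a) is weakly ergodic for every schedule with $\eta<1$;

(b) converges in probability to the ground state for every schedule with $\eta\le2^{-2^{M+2}}$;

(c) converges in probability to an excited state for some schedule with $\eta\le2^{-2^{M/2}}$.

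This is proven in Section 5. The same sequence of sites serves in (b) and (c), so the two chains differ only in their temperatures. The gaps between visits to a site are unbounded, though $O(t^{1/2})$. We do not claim (c) for randomly selected sites.

The standard convergence theorems do not cover these chains. Geman and Geman (Ref. 2) assume a monotone schedule and bounded gaps. Hajek (Ref. 4) assumes a monotone schedule and a fixed proposal matrix. Tsitsiklis (Ref. 11) allows the transition probabilities to vary within constant factors of fixed powers of a monotone parameter.

The upper bound combines the concave majorants of Lovász and Simonovits (Ref. 6) with the evolving sets of Morris and Peres (Ref. 7). The additional ingredient is a corner at every subset sum of $\pi$. The recursion in the lower bound resembles Bennett's reversible pebbling (Ref. 1). It also resembles algorithmic cooling (Ref. 9), where the amplification of a small bias is exponential in the number of spins, hence only linear in the number of states.

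## 2. A BOUND FOR THE ABSOLUTE PROBABILITIES

In this section we prove part (1) of Theorem 1.1. Fix $\pi$ and $\delta$, and put $K=e^\delta$. Let

$$0=x_0<x_1<\cdots<x_{\nu+1}=1$$

be the distinct values of $\pi(A)$, $A\subseteq\Omega$. Then $\nu\le2^n-2=2N$. Put $y_k=x_{k+1}-x_k$. Let $H$ be the continuous function on $[0,1]$ with $H(0)=0$ and

$$H'(x)=cK^{-k}\quad\text{on }(x_k,x_{k+1}),\qquad c^{-1}=\sum_{k=0}^\nu y_kK^{-k} \tag{2.1}$$

It is concave, and $H(1)=1$.

Taking complements gives $y_k=y_{\nu-k}$, so $\sum ky_k=\nu/2$. Jensen's inequality then gives $1\le c\le K^{\nu/2}$. Hence

$$x\le H(x)\le K^{\nu/2}x,\qquad 1-H(1-x)\ge K^{-\nu}x \tag{2.2}$$

For a probability vector $\alpha$ define

$$h(A)=H(\pi(A)),\qquad D(\alpha)=\max_{A\subseteq\Omega}\,[\alpha(A)-h(A)]$$

The empty set shows that $D\ge0$, and (2.2) shows that $D(\pi)=0$.

**Lemma 2.1.** If $d(\rho,\pi)\le\delta$ and $P\in\mathcal R(\rho)$, then $D(\alpha P)\le D(\alpha)$ for every probability vector $\alpha$.

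*Proof.* Since $D$ is continuous and convex, the stochastic matrices with this property form a closed convex set, which is also closed under products. We may therefore assume that $P$ is lazy and $\rho P=\rho$.

Fix $B\ne\emptyset,\Omega$. Let $\xi$ be uniform on $(0,1)$, and let $A=\{i:P(i,B)\ge\xi\}$. Then for every probability vector $\alpha$,

$$(\alpha P)(B)=\mathbb E\,\alpha(A) \tag{2.3}$$

By laziness, $A\supseteq B$ when $\xi<1/2$, and $A\subseteq B$ when $\xi>1/2$. So the positive and negative parts of $Y=\pi(A)-\pi(B)$ are almost surely

$$Y_+=\pi(A\setminus B),\qquad Y_-=\pi(B\setminus A)$$

Taking $\alpha=\rho$ in (2.3) gives $\mathbb E\rho(A\setminus B)=\mathbb E\rho(B\setminus A)$. With $a=\min_i\pi_i/\rho_i$ we have $a\rho\le\pi\le Ka\rho$. Therefore

$$\mathbb EY_+\le K\,\mathbb EY_- \tag{2.4}$$

The point $\pi(B)$ is one of $x_1,\dots,x_\nu$. If the right slope of $H$ there is $\sigma$, the left slope is $K\sigma$. By concavity,

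$$h(A)\le h(B)+\sigma Y_+-K\sigma Y_-$$

and (2.4) yields $\mathbb Eh(A)\le h(B)$. Consequently

$$(\alpha P)(B)-h(B)\le\mathbb E[\alpha(A)-h(A)]\le D(\alpha)$$

For $B=\emptyset$ or $\Omega$ the left-hand side is zero. ∎

*Proof of Theorem 1.1(1).* By Lemma 2.1, $D(\alpha(t))=0$ for all $t$. Using the sets $\{j\}$ and $\Omega\setminus\{j\}$, we get

$$1-H(1-\pi_j)\le\alpha_j(t)\le H(\pi_j)$$

Now apply (2.2) and $\nu\le2N$. ∎

*Remark.* The proof gives (1.3) with $2N$ replaced by $\nu$, the number of distinct subset sums of $\pi$ in $(0,1)$. For uniform $\pi$ this number is only $n-1$.

## 3. A PUMP THAT ATTAINS THE BOUND

In this section we prove part (2) of Theorem 1.1. A state of very small weight serves as a shuttle between two heavier states. It is loaded from one with bias $K$ and unloaded into the other with bias $K^{-1}$. Repeating this equilibrates the two heavier states with bias $K^2$. The next lightest state can then serve as the shuttle, and so on.

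A *word* is a finite sequence of stochastic matrices, called its *letters*. We use the same symbol for a word and for its product. A word *fixes* the state $l$ if each of its letters has $(l,l)$ entry 1.

For $i\ne k$, a word $T$ is an *$(i,k;p,\varepsilon)$-contact* if

$$T(k,i)\ge1-\varepsilon \tag{3.1a}$$

$$T(i,k)\ge(1-\varepsilon)p \tag{3.1b}$$

$$T(i,i)\ge1-(1+\varepsilon)p \tag{3.1c}$$

$$V(i,i)\ge1-\varepsilon\quad\text{for every initial segment }V\text{ of }T \tag{3.1d}$$

The errors in (3.1b) and (3.1c) are relative to the small number $p$. This is what allows contacts to be iterated.

**Lemma 3.1.** There is an absolute constant $\varepsilon_0\in(0,1/4)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $i,j,k$ be distinct. Let $S$ be an $(i,k;p,\varepsilon)$-contact fixing $j$, and $T$ a $(j,k;q,\varepsilon)$-contact fixing $i$. Suppose that $0<q\le\varepsilon$ and $0<p/q\le\varepsilon$. Then, with $L=\lceil q^{-1}\log(1/\varepsilon)\rceil$, the word $(ST)^L$ is an $(i,j;p/q,\sqrt\varepsilon)$-contact.

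*Proof.* Put

$$G=ST,\quad z=p/q,\quad \ell=\log(1/\varepsilon),\quad u=1-(1+\varepsilon)p,\quad v=1-(1+\varepsilon)q$$

Since $S$ fixes $j$ and $T$ fixes $i$, we have

$$G(i,i)\ge u,\qquad G(j,j)\ge v,\qquad G(j,k)\ge(1-\varepsilon)q,\qquad G(k,i)\ge1-\varepsilon$$

Also $G(i,j)\ge S(i,k)T(k,j)\ge(1-\varepsilon)^2p$.

From $\ell\ge1$ and $\ell/q\le L\le2\ell/q$ we get

$$pL\le2\ell z,\qquad u^L\ge1-4\ell\varepsilon,\qquad v^L\le\varepsilon$$

Moreover $1/v\le1+4\varepsilon$. Set

$$\theta=\frac{(1-\varepsilon)^2u^L}{1+\varepsilon}\ge1-7\ell\varepsilon$$

Consider the paths of $G$ that wait at $j$, move to $k$, move at once to $i$, and stay there. For $1\le m\le L$ they give

$$G^m(j,i)\ge(1-\varepsilon)^2qu^L\sum_{s=0}^{m-2}v^s=\theta(1-v^{m-1})\ge1-7\ell\varepsilon-v^{m-1} \tag{3.2}$$

The final bound also holds for $m=0$, where it is negative. Taking $m=L$ gives $G^L(j,i)\ge1-9\ell\varepsilon$.

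The paths that wait at $i$, move to $j$, and stay there give

$$G^L(i,j)\ge(1-\varepsilon)^2pu^L\sum_{m=0}^{L-1}v^m=\theta z(1-v^L)\ge(1-8\ell\varepsilon)z$$

Decomposing at the first departure from $i$, we have

$$G^L(i,i)\ge u^L+(1-\varepsilon)^2p\sum_{s=0}^{L-1}u^sG^{L-1-s}(j,i)$$

Since $1-u^L=(1+\varepsilon)p\sum_{s<L}u^s$, this and (3.2) yield

$$\begin{aligned}1-G^L(i,i)&\le p\sum_{m=0}^{L-1}\left[1+\varepsilon-(1-\varepsilon)^2G^m(j,i)\right]\\&\le p\sum_{m=0}^{L-1}\left[10\ell\varepsilon+v^{m-1}\right]\\&\le20\ell^2\varepsilon z+z/v\le(1+24\ell^2\varepsilon)z\end{aligned}$$

Finally, an initial segment of $G^L$ has the form $G^mV$ or $G^mSV'$, where $V$ and $V'$ are initial segments of $S$ and $T$. Its $(i,i)$ entry is at least $u^L(1-\varepsilon)\ge1-5\ell\varepsilon$.

It remains to choose $\varepsilon_0$ so that $24\ell^2\varepsilon\le\sqrt\varepsilon$ for all $\varepsilon\le\varepsilon_0$. ∎

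Now let $w_1>\cdots>w_n>0$ and $K\ge1$. For $i<n$, let $E_i^\pm$ be the matrix that resamples the pair $\{i,n\}$ with weights $w_i$ and $K^{\pm1}w_n$, and leaves the other states in place. Put

$$K_k=K^{2^{n-k}}$$

so that $K_n=K$ and $K_{k-1}=K_k^2$.

**Proposition 3.1.** Let $2\le m\le n$ and $0<\varepsilon\le\varepsilon_0^{2^n}$, and put $\varepsilon_k=\varepsilon^{2^{k-n}}$. Suppose that

$$K_kw_k/w_{k-1}\le\varepsilon\qquad(m\le k\le n) \tag{3.3}$$

Then for $m\le k\le n$, $i<k$, and either sign, there is a word $T_{ik}^\pm$ in the letters $E_l^+,E_l^-$ such that:

(i) it is an $(i,k;K_k^{\pm1}w_k/w_i,\varepsilon_k)$-contact;

(ii) it fixes every $l<k$ other than $i$;

(iii) its length is at most $[4\log(1/\varepsilon)]^{n-k}K_kw_k/w_n$.

*Proof.* We use downward induction on $k$. Take $T_{in}^\pm=E_i^\pm$. With $p=K^{\pm1}w_n/w_i\le\varepsilon$, its $(i,i)$ and $(n,i)$ entries are $1/(1+p)$, and its $(i,n)$ entry is $p/(1+p)$. So (i)–(iii) hold for $k=n$.

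Assume the assertion for some $k>m$. Put $j=k-1$ and let $i<j$. We apply Lemma 3.1, with error $\varepsilon_k\in[\varepsilon,\varepsilon_0]$, to $S=T_{ik}^\pm$ and $T=T_{jk}^\mp$. By (ii) these words fix $j$ and $i$, respectively. By (3.3),

$$q=K_k^{\mp1}w_k/w_j\le\varepsilon,\qquad p/q=K_j^{\pm1}w_j/w_i\le\varepsilon$$

Thus $T_{ij}^\pm=(ST)^L$ satisfies (i), and it inherits (ii). The bound on the length is multiplied by $2L\le4\log(1/\varepsilon)K_kw_j/w_k$, which gives (iii). ∎

*Proof of Theorem 1.1(2).* Take $K=e^\delta$, $w_i=\lambda^{i-1}$, and $\pi\propto w$, and let $\lambda\to0$. The letters $E_i^\pm$ are heat-bath matrices for the two vectors

$$\rho^\pm\propto(w_1,\dots,w_{n-1},K^{\pm1}w_n)$$

and $d(\rho^\pm,\pi)=\delta$. So every sequence of these letters satisfies (1.2). Proposition 3.1 applies with $m=2$ and $\varepsilon=K_2\lambda\to0$.

Start from $\pi$ and apply $T_{12}^+T_{23}^+\cdots T_{n-1,n}^+$. By (3.1b), the final probability of $n$ is at least

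$$(1-o(1))\,\pi_1\prod_{k=2}^nK_k\frac{w_k}{w_{k-1}}=(1-o(1))K^{N}\pi_n$$

because $\sum_{k=2}^n2^{n-k}=N$. With part (1), this identifies the supremum.

For the infimum, apply $T_{12}^-\cdots T_{n-1,n}^-$ instead. Let $\alpha$ and $\alpha'$ be the laws before and after the factor $T=T_{k-1,k}^-$. By part (1), $\alpha_l=O(w_l)$ for all $l$.

We estimate $\alpha_k'$. The states $l<k-1$ are fixed and contribute nothing. The states $l>k$ have total mass $o(w_k)$. By (3.1a), $T(k,k)=o(1)$, and by (3.1c), $T(k-1,k)\le(1+o(1))K_k^{-1}w_k/w_{k-1}$. Hence

$$\alpha'_k/w_k\le K_k^{-1}\alpha_{k-1}/w_{k-1}+o(1)$$

Iterating from $k=2$ to $n$, the final probability of $n$ is at most $(K^{-N}+o(1))\pi_n$. ∎

## 4. TOLERANCE OF THE ANNEALING ALGORITHM

In this section we prove Theorems 1.2 and 1.3.

*Proof of Theorem 1.2.* Choose $\eta'$ with $\eta<\eta'<\Delta/(NR)$. For $b>0$, let $h_b$ and $D_b$ be the functions of Section 2 for $\pi=g_b$ and $\delta=\eta'Rb$. Since $d(g_\beta,g_b)=R|\beta-b|$, Lemma 2.1 shows that $P(t)$ does not increase $D_{\beta_0(t)}$ once $t$ is large.

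We claim that each $h_b(A)$ is monotone in $b$ for large $b$. A finite sum $\sum c_ke^{\lambda_kb}$ with real coefficients and exponents either vanishes identically or has a fixed sign for large $b$. So the ordering of the numbers $g_b(A)$, including ties, is eventually independent of $b$. By (2.1), $h_b(A)$ is then a quotient of two such sums. Its derivative is also such a quotient, which proves the claim.

Since $0\le h_b\le1$ and $\beta_0$ is nondecreasing, it follows that the numbers

$$v_t=\max_A\left|h_{\beta_0(t)}(A)-h_{\beta_0(t-1)}(A)\right|$$

defined for large $t$, have a finite sum.

Start the chain at a large time $s$ with law $g_{\beta_0(s)}$, and call its law $\tilde\alpha(t)$. Then $D_{\beta_0(s)}(\tilde\alpha(s))=0$, and

$$D_{\beta_0(t)}(\tilde\alpha(t))\le D_{\beta_0(t)}(\tilde\alpha(t-1))\le D_{\beta_0(t-1)}(\tilde\alpha(t-1))+v_t$$

Let $A$ be the set of excited states. Using (2.2) and $g_b(A)\le ne^{-\Delta b}$, we obtain

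$$\tilde\alpha(t)(A)\le n\exp[(N\eta'R-\Delta)\beta_0(t)]+\sum_{\tau>s}v_\tau$$

The first term tends to zero. By weak ergodicity, $\limsup_t\alpha(t)(A)\le\sum_{\tau>s}v_\tau$ for every initial law. Now let $s\to\infty$. ∎

For the converse, fix $n\ge3$ and the energy (1.5). For a large parameter $b$, take

$$w_i=e^{-bU_i},\qquad K=\exp(6\cdot2^{-n}b)$$

The letter $E_i^\pm$ is then the heat-bath update of $\{i,n\}$ at inverse temperature

$$\beta_i^\pm=b\left(1\mp\frac{6\cdot2^{-n}}{U_n-U_i}\right) \tag{4.1}$$

Since $U_n-U_i\ge n$, we have $|\beta_i^\pm/b-1|\le6\cdot2^{-n}/n\le1/4$. Below, $o(1)$ refers to $b\to\infty$ with $n$ fixed.

**Lemma 4.1.** For large $b$ there is a word $Z_b$ of length at most $e^{2nb}$, beginning with $E_1^+E_2^+\cdots E_{n-1}^+$, such that:

(i) $Z_b(i,2)=1-o(1)$ for every $i$, and the same holds if the first letter is deleted;

(ii) $V(2,2)=1-o(1)$, uniformly over the initial segments $V$ of $Z_b$.

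*Proof.* Here $K_2=e^{3b/2}$ and $K_3=e^{3b/4}$. So Proposition 3.1 applies with $m=3$ and $\varepsilon=e^{-b/4}$.

Apply Lemma 3.1 once more, with error $\varepsilon_3$, to $(i,j,k)=(2,1,3)$, $S=T_{23}^-$, and $T=T_{13}^+$. This is allowed because

$$q=K_3w_3/w_1\le\varepsilon,\qquad p/q=\frac{w_1}{K_2w_2}=e^{-b/2}\le\varepsilon$$

We obtain a $(2,1;e^{-b/2},o(1))$-contact $F$. In particular $F(1,2)=1-o(1)$, so the accumulated bias has reversed the order of the two lowest states. Set

$$Z_b=E_1^+\cdots E_{n-1}^+\;T_{1n}^+T_{1,n-1}^+\cdots T_{13}^+\;F$$

Consider the factors after the first $n-1$ letters. A state $l\ge3$ is fixed until the factor $T_{1l}^+$, which takes it to 1 with probability $1-o(1)$. Each $T_{1k}^+$ takes 1 to 1, and $F$ takes both 1 and 2 to 2, with probability $1-o(1)$. The state 2 is fixed by all the $T_{1k}^+$. This proves (i).

Among the first $n-1$ letters only $E_2^+$ moves the state 2, and it does so with probability $o(1)$. Hence (ii) follows from (3.1d) for $F$.

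Since $4\log(1/\varepsilon)=b$, Proposition 3.1(iii) shows that each $T_{1k}^+$ has length at most $b^nw_1/w_n=b^ne^{(2n-2)b}$. The length of $F$ is at most $(b/q)\,b^{n-3}K_3w_3/w_n$, which obeys the same bound. The total is at most $e^{2nb}$ for large $b$. ∎

We state the assembly of the schedule in a form that also serves in Section 5. Consider a finite energy landscape of range $R$, with two distinguished states labeled $2$ and $n$. Suppose that for every large $b$ we are given a *round*, meaning a finite sequence of heat-bath updates with prescribed inverse temperatures, with the following properties.

- **(R1)** It has at most $e^{cb}$ steps, with $c>0$ independent of $b$. Its inverse temperatures differ from $b$ by at most $6\cdot2^{-n}b/n$.
- **(R2)** From every state, it ends at 2 with probability $1-o(1)$.
- **(R3)** Started from 2, it is at 2 after any given step with probability $1-o(1)$, uniformly in the step.
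- **(R4)** It has a step with the following property. If all the inverse temperatures are replaced by arbitrary numbers in $[0,B]$, then from every initial state the chain is at $n$ after that step with probability at least $(e^{-BR}/2)^n$.

**Lemma 4.2.** Under (R1)–(R4), for every sufficiently small $C>0$ there is a sequence of updates for which conclusions (a) and (b) of Theorem 1.3 hold.

*Proof.* Let $cC\le1/2$ and $2nRC\le1/2$. Choose $t_1$ large, and use arbitrary updates up to that time. Given $t_m$, run the round with $b=C\log t_m$, and let $t_{m+1}$ be the time at which it ends. By (R1),

$$t_{m+1}\le t_m+t_m^{1/2} \tag{4.2}$$

Hence $C\log t-C\log t_m\to0$ uniformly over $t_m<t\le t_{m+1}$. So the resulting schedule has $\eta\le6\cdot2^{-n}/n$. By (R2) for one round and (R3) for the next, $\Pr\{X^{(t)}=2\}\to1$. This proves (b).

Now keep the sequence of updates and use any schedule with $\eta<1$. Eventually $0\le\beta(t)\le2C\log t$. By (R4), for large $m$ an initial part of the $m$th round has a transition matrix with one column bounded below by

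$$\kappa_m=2^{-n}t_{m+1}^{-1/2}$$

That round therefore contracts total variation distances by a factor at most $1-\kappa_m$. By (4.2), $t_m=O(m^2)$, so $\sum\kappa_m=\infty$. This proves (a). ∎

*Proof of Theorem 1.3.* Use $Z_b$, with the inverse temperatures (4.1), as the round. Lemma 4.1 gives (R1)–(R3).

At an inverse temperature in $[0,B]$, a pair update selects either member of the pair with probability at least $e^{-BR}/2$. The first $n-1$ steps update $\{1,n\},\dots,\{n-1,n\}$ in turn. From any state, at most $n-1$ prescribed outcomes take the chain to $n$ and keep it there through these steps. This gives (R4), and Lemma 4.2 applies. ∎

## 5. A MARKOV RANDOM FIELD ON A LADDER

In this section we prove Theorem 1.4. We place the landscape (1.5), with exponentially many states, inside a spin system. Each pair $\{i,n\}$ will be selected by the choice of a set of sites.

Put $r=M/2$ and, in this section, $n=2^r+1$. Rung $a$ of the ladder carries spins $s_a,s'_a\in\{0,1\}$, and we write $m_a=s_a+s'_a$. Define

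$$U=8n\left[\sum_{a=1}^rs_as'_a+\sum_{a=1}^{r-1}(m_a-m_{a+1})^2\right]+\sum_{a=1}^r2^{a-1}s_a+(2n-1)-(2n-2)m_1 \tag{5.1}$$

Call a configuration *special* if the bracket vanishes. This happens in exactly two cases.

- All $m_a=1$. There are $2^r=n-1$ such configurations, with energies $1,2,\dots,n-1$. We label them by their energies.
- All spins vanish. This configuration has energy $2n-1$, and we label it $n$.

Thus the special configurations reproduce (1.5). Every other configuration has energy at least $6n+3$. In particular, 1 is the unique ground state and $\Delta=1$. The bracket is at most $5r-4$, so $R\le20Mn$.

For $i<n$, let $\Lambda_i$ be the set of the $r$ sites at which configuration $i$ has spin 1. A *fiber* of $\Lambda_i$ is the set of the $2^r$ configurations having given spins outside $\Lambda_i$.

**Lemma 5.1.** Each fiber of $\Lambda_i$ contains exactly one of the configurations $1,\dots,n-1$. The configuration $n$ lies in the fiber of $i$.

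*Proof.* Each rung has one site outside $\Lambda_i$. In a configuration $j<n$, the spin at that site is 1 exactly when $j$ and $i$ differ on that rung. This is a bijection between the configurations $j<n$ and the patterns outside $\Lambda_i$. Both $i$ and $n$ give the zero pattern. ∎

To imitate the letter $E_i^\pm$, hold the inverse temperature at the value $\beta=\beta_i^\pm$ of (4.1), and sweep through $\Lambda_i$ in a fixed order $J=\lceil e^{2rRb}\rceil$ times. Let $\hat E_i^\pm$ be the resulting transition matrix.

**Lemma 5.2.** Let $b$ be large and $\zeta=2^{r+1}e^{-3nb}$.

(i) From every configuration, $\hat E_i^\pm$ leads to a special configuration with probability at least $1-\zeta$.

(ii) For special $x$, the laws $\hat E_i^\pm(x,\cdot)$ and $E_i^\pm(x,\cdot)$ are within $\zeta$ in total variation.

(iii) Started from 2, the chain is at 2 after any given single-site update of $\hat E_i^\pm$ with probability at least $1-2^re^{-2b}$.

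*Proof.* Recall that $3b/4\le\beta\le5b/4$. A sweep preserves each fiber and the conditional Gibbs law on it. Within a fiber, all its transition probabilities are at least $(e^{-\beta R}/2)^r$. After $J$ sweeps, the total variation distance from the conditional Gibbs law is therefore at most

$$\exp\left(-2^{-r}e^{3rRb/4}\right)\le e^{-3nb}$$

By Lemma 5.1 the fiber contains a special configuration, whose energy is at least $4n$ below that of every nonspecial one. So the conditional Gibbs law gives the nonspecial configurations mass at most $2^re^{-4n\beta}\le2^re^{-3nb}$. This proves (i).

If $x$ is special, then by Lemma 5.1 the Gibbs law conditioned on the special configurations in the fiber of $x$ is exactly $E_i^\pm(x,\cdot)$. This proves (ii).

For (iii), let $V$ be an initial product of the single-site updates. Since $g_\beta V=g_\beta$, we have $V(2,y)\le g_\beta(y)/g_\beta(2)$. By Lemma 5.1, every $y\ne2$ in the fiber of 2 has energy at least $2n-1\ge5$. Hence $V(2,y)\le e^{-3\beta}\le e^{-2b}$, and we sum over the fiber. ∎

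*Proof of Theorem 1.4.* Form a round by replacing each letter of $Z_b$ with its imitation. It has at most $rJe^{2nb}$ steps, so (R1) holds.

By Lemma 5.2(ii), from a special configuration the imitation of any word of length at most $e^{2nb}$ has total variation error at most $e^{2nb}\zeta=o(1)$. Thus (R2) follows from Lemma 5.2(i), applied to the first letter, and Lemma 4.1(i). Likewise, (R3) holds at the ends of letters by Lemma 4.1(ii), and between them by Lemma 5.2(iii).

The sets $\Lambda_1$ and $\Lambda_{n-1}$ are the two rows of the ladder, so a round visits every site. At an inverse temperature in $[0,B]$, the last update of each site produces spin 0 with conditional probability at least $e^{-BR}/2$, whatever the past. Since $M\le n$, (R4) holds at the final step of the round.

Lemma 4.2 now gives (a) and (c), because

$$6\cdot2^{-n}/n=(3/n)\,2^{-2^{M/2}}\le2^{-2^{M/2}}$$

For (b), apply Theorem 1.2 on the full space of $2^M$ configurations. Its threshold is at least

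$$\frac1{20Mn\,(2^{2^M-1}-1)}>2^{-2^{M+2}}$$

This completes the proof. ∎

*Remark.* Repeating a single round with a fixed large $b$ gives a periodic sequence of sites and a periodic inverse temperature, which stays within a factor $1\pm2^{-2^{M/2}}$ of $b$. Each Gibbs distribution used gives the ground state probability above $0.99$. Yet by (R2) and (R3), at every time after the first period the chain is in the excited state 2 with probability above $0.99$.

## APPENDIX

We give two examples concerning the hypotheses of Theorem 1.1.

**The restriction on the steps.** This example is of the type described in Example 2.6 of Ref. 8. Let $K=e^\delta>1$ and

$$P^+=\begin{pmatrix}0&1\\K^{-1}&1-K^{-1}\end{pmatrix},\qquad P^-=\begin{pmatrix}1-K^{-1}&K^{-1}\\1&0\end{pmatrix}$$

Their invariant vectors are proportional to $(1,K)$ and $(K,1)$, both at distance $\delta$ from the uniform vector. For $P^+P^-$ the state 1 is absorbing, and the $(2,2)$ entry is $K^{-2}$. Alternating the two matrices therefore gives $\alpha(2t)\to(1,0)$. So (1.3) fails for every $\delta>0$ if we assume only $\pi(t)P(t)=\pi(t)$.

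**Ordinary convergence of the invariant vectors.** Gidas lists, as case (d) in the Introduction of Ref. 3, the possibility that $P(t)$ has an aperiodic limit and $\pi(t)$ converges, while $P^{(0,t)}$ does not converge. He expects that this cannot happen. It happens with three states.

Take $n=3$ in (1.5), and let $\Pi_\beta$ be the matrix with all rows equal to $g_\beta$. For each large integer $b$ in turn, perform two stages.

In the first stage, replace each letter $E$ of $Z_b$, with its inverse temperature $\beta$, by $J_b$ copies of

$$(1-b^{-1})I+b^{-1}\left[(1-\theta_b)E+\theta_b\Pi_\beta\right]$$

For $\theta_b=0$ the powers of this matrix tend to $E$. So we can choose first $J_b$, and then $\theta_b>0$, to make the product over the stage agree with $Z_b$ to within $1/b$ in every entry.

In the second stage, use $b^2$ copies of $(1-b^{-1})I+b^{-1}\Pi_b$. Their product is $\Pi_b+O(e^{-b})$.

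All these matrices are positive, lazy, and reversible. They converge to $I$, and their unique invariant vectors converge to $(1,0,0)$. Each step of the second stage has Dobrushin coefficient $1/b$, so the mixing condition (1.25) of Ref. 3 holds with blocks of length one.

Nevertheless, the rows of $P^{(0,t)}$ tend to $(0,1,0)$ along the ends of the first stages, and to $(1,0,0)$ along the ends of the second stages. Thus case (d) occurs, and (1.1) cannot be weakened to mere convergence of $\pi(t)$ in Theorem 1.2 of Ref. 3.
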